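# A Short Covering Proof of the Predecessor Theorem for the Cutting Angle Method

Claude

*Autonomous unpublished manuscript*

**Abstract.** The fast cutting angle algorithm of Batten and Beliakov (J. Global Optim. 24 (2002) 149) rests on a theorem about exchanging one row, other than a basis vector, in a valid combination of support vectors. We prove this theorem in full, with ties between coordinates allowed, by treating a combination as a cover of a finite set. The incoming vector is chosen as in the original proof, and we show that this choice is forced. The simplification lies in the verification, which needs no case analysis, no argument by contradiction and no earlier result.

## 1. Introduction

Many deterministic methods of global optimization replace the objective function by a lower approximation and refine it after each evaluation. In the cutting angle method of Andramonov, Rubinov and Glover [2, 3], this approximation is determined by finitely many support vectors. Its local minima are found by listing certain combinations of them, called valid.

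Batten and Beliakov [5, Theorem 2] showed that a valid combination containing the newest support vector comes from an earlier valid combination by the exchange of one row. Their theorem removes the need for an exhaustive search. The combinatorics of the method was studied further in [6], whose text we have not consulted.

Similar exchanges occur elsewhere. The closest is Scarf's ordinal pivot step [9], which Ivanov [7, Section 2] presents for families of linear orders. There the incoming vector maximizes one coordinate among the vectors that exceed given thresholds in all the others. The same rule is used in [5] and below. Klamroth, Lacour and Vanderpooten [8] give a related update for local upper bounds in multi-objective optimization, including the case of ties. The covering viewpoint also has a precedent: Allamigeon, Gaubert and Katz [1, Section 3] describe extreme rays of tropical polar cones through minimal covers by level sets.

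In this article we use covers to shorten the proof of the theorem of [5]. The original proof is already short, and we claim a simpler verification rather than a new construction. The proof is in Section 3, which is self-contained, and Section 4 compares it with the earlier arguments. Sections 5 and 6 treat the resulting update and the effect of ties.

## 2. The cutting angle method

Let $n\geqslant 2$ and $I=\{1,\dots,n\}$. Inequalities between vectors, weak or strict, are required to hold in every coordinate. Let $f$ be increasing and positively homogeneous of degree one on $R^n_+$, and positive on the unit simplex $S$. The *support vector* at $x\in S$ is

$$l=\left(\frac{f(x)}{x_1},\dots,\frac{f(x)}{x_n}\right),$$

with $l_i=\infty$ when $x_i=0$. The first $n$ support vectors are taken at the vertices of $S$ and are called *basis vectors*. After $K$ evaluations, the method takes as its next point a minimizer over $S$ of

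$$h_K(x)=\max_{k\leqslant K}\ \min_{i:\ l^k_i<\infty} l^k_i x_i .$$

The search for the interior local minimizers of $h_K$ reduces to listing the valid combinations defined below; see [3] and [5, Sections 2 and 3]. This reduction motivates the theorem but is not used in any of our proofs.

## 3. Combinatorial formulation

Let $\mathscr K=\{l^1,\dots,l^K\}$ be a set of $K\geqslant n$ vectors in $(0,\infty]^n$. We assume only that, for $i,m\in I$, the coordinate $l^m_i$ is infinite exactly when $i\neq m$. The vectors need not come from a function $f$.

A *combination* is an ordered $n$-tuple $L=(l^{k_1},\dots,l^{k_n})$ of vectors of $\mathscr K$. We view these as the rows of a matrix, so that $L_{mi}=l^{k_m}_i$ and $\operatorname{diag}(L)=(L_{11},\dots,L_{nn})$. In set operations, $L$ stands for its set of rows. The combination is *valid* if

(1) $L_{ii}<L_{mi}$ for all distinct $i,m\in I$;

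(2) for every $u\in\mathscr K\setminus L$ there is $i\in I$ with $u_i\leqslant L_{ii}$.

Say that row $i$ *covers* a vector $u$ if $u_i\leqslant L_{ii}$. This depends only on that row and its position. Since each row covers itself, the two conditions read:

(1) *no row covers another row;*

(2) *the rows together cover $\mathscr K$.*

We write $L[j,\nu]$ for the combination obtained from $L$ by putting $\nu$ in place of row $j$. The main theorem of [5] is the following.

**THEOREM 1.** *Let $K>n$, let $L$ be valid, and let $j\in I$ satisfy $k_j\neq j$. Then there is $\nu\in\mathscr K\setminus L$ such that $L^*=L[j,\nu]$ satisfies* (1) *and*

$(2^*)$ *for every $u\in\mathscr K\setminus(\{l^{k_j}\}\cup L^*)$ there is $i\in I$ with $u_i\leqslant L^*_{ii}$.*

*In addition, $\operatorname{diag}(L^*)\leqslant l^{k_j}$.*

*Proof.* Put $w=l^{k_j}$ and call the other rows of $L$ *kept*. Let

$$P=\{u\in\mathscr K\setminus\{w\}:\ \text{no kept row covers } u\}\ \subseteq\ \mathscr K\setminus L .$$

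Then $l^j\in P$, because $l^j\neq w$ and, by (1), $L_{ii}<w_i\leqslant\infty=l^j_i$ for $i\neq j$. Choose $\nu\in P$ with $\nu_j$ largest.

As row $j$, the vector $\nu$ covers $P$, and the kept rows cover the rest of $\mathscr K\setminus\{w\}$. This gives $(2^*)$.

By (2), some row of $L$ covers $\nu$. That row can only be $w$, so $\nu_j\leqslant w_j$. Thus $\nu$, like $w$, covers no kept row. No kept row covers $\nu$ or another kept row, so $L^*$ satisfies (1). Finally, $\nu_j\leqslant w_j$ and condition (1) for $L$ give $\operatorname{diag}(L^*)\leqslant\operatorname{diag}(L)\leqslant w$. ∎

## 4. Discussion

The proof in [5] divides $\mathscr K\setminus L$ into three classes and shows that one of them is empty. It obtains $(2^*)$ by supposing that a violating vector exists and excluding it from each class in turn. A second argument by contradiction gives the bound on the diagonal. For the existence of a candidate, it also refers to an inequality between basis vectors and other support vectors from [4].

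Two changes make these steps unnecessary. First, $P$ is defined as the set that remains to be covered, with no restriction on coordinate $j$. Hence $(2^*)$ holds by construction, without any use of (2). Second, (2) is applied just once, to the chosen vector. The resulting inequality $\nu_j\leqslant w_j$ gives both remaining conclusions.

Scarf's step, as proved in [7, Lemmas 2.1 and 2.3], starts from linear orders, so ties would first have to be broken. One then shows that each member of a dominant set is a coordinate minimum, locates the member that is minimal in two coordinates, and follows the minima under insertion. This work serves to find the two completions of a face. Theorem 1 needs only the completion that leaves the kept rows in their positions, and the proof above goes to it directly.

All three arguments choose a maximum. For Theorem 1, no other choice is possible.

**PROPOSITION.** *Under the hypotheses of Theorem 1, let $\nu\in\mathscr K\setminus L$. Then $L[j,\nu]$ satisfies* (1) *and $(2^*)$ if and only if $\nu\in P$ and $\nu_j=\max_{u\in P}u_j$.*

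*Proof.* Sufficiency was proved above. Conversely, (1) says that no kept row covers $\nu$, so $\nu\in P$. By $(2^*)$, the rows of $L[j,\nu]$ cover $P$. No kept row covers a member of $P$, so $u_j\leqslant\nu_j$ for all $u\in P$. ∎

We call such a combination $L[j,\nu]$ a *predecessor* of $L$ at position $j$. Let $\mathscr L^K$ be the set of combinations valid for $\{l^1,\dots,l^K\}$.

**COROLLARY.** *For $K>n$, the set $\mathscr L^K$ consists exactly of*

(a) *the members of $\mathscr L^{K-1}$ that cover $l^K$;*

(b) *the combinations $M[j,l^K]$ that satisfy* (1), *where $j\in I$, $M\in\mathscr L^{K-1}$ and $\operatorname{diag}(M)\leqslant l^K$.*

*Proof.* By the definition of validity, (a) lists the members of $\mathscr L^K$ that do not contain $l^K$.

Suppose that $L\in\mathscr L^K$ has $l^K$ in row $j$. By (1), it occurs in no other row. Since $K\neq j$, Theorem 1 gives $M=L^*\in\mathscr L^{K-1}$ with $\operatorname{diag}(M)\leqslant l^K$ and $L=M[j,l^K]$.

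Conversely, the exchange in (b) decreases no diagonal entry. Therefore $l^1,\dots,l^{K-1}$ remain covered, and $l^K$ covers itself. ∎

Condition (1) makes every diagonal entry finite, so a basis vector $l^m$ can occupy only row $m$. Thus $(l^1,\dots,l^n)$ is the only member of $\mathscr L^n$. By induction on $K$, every valid combination is reached from it through exchanges of type (b). This is the connectivity property used in [5].

## 5. Fast algorithm

The Corollary gives the following update from $\mathscr L^{K-1}$ to $\mathscr L^K$, for $K>n$.

**ALGORITHM 1.**

*Step 1.* Form $\mathscr L^-=\{M\in\mathscr L^{K-1}:\operatorname{diag}(M)\leqslant l^K\}$.

*Step 2.* Copy into $\mathscr L^K$ all $M\in\mathscr L^{K-1}$ except those with $\operatorname{diag}(M)<l^K$.

*Step 3.* For each $M\in\mathscr L^-$ and $j\in I$, add $M[j,l^K]$ to $\mathscr L^K$ if it satisfies (1).

This is the update of [5, Algorithm 3], with one difference. There the whole of $\mathscr L^-$ is discarded, whereas Step 2 retains those members that cover $l^K$ through a tie. Strict and weak domination are separated in a similar way in [8, Section 3].

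## 6. Examples

Take $f(x)=x_1+x_2+x_3$ and the support vectors

$$l^1=(1,\infty,\infty),\qquad l^2=(\infty,1,\infty),\qquad l^3=(\infty,\infty,1),$$

$$l^4=(3,3,3),\qquad l^5=(3,2,6),\qquad l^6=(4,2,4).$$

The evaluation points are chosen for illustration, rather than by minimizing $h_K$.

For $K=5$, the combination $(l^5,l^2,l^3)$ is valid. At position $1$ we have $P=\{l^1,l^4\}$, so its only predecessor there is $M=(l^4,l^2,l^3)$. The diagonal of $M$ is $(3,1,1)$, which agrees with $l^5$ in the first coordinate. Hence the last inequality of Theorem 1 cannot be made strict. Also, $M$ covers $l^5$, so a predecessor can itself remain valid.

For $K=6$, the combination $(l^4,l^6,l^3)$ is valid, with diagonal $(3,2,1)$. At position $2$ we have $P=\{l^2\}$, so its only predecessor there is again $M$. Discarding $M$ when $l^5$ arrives would therefore lose this combination. This is why the inequality in Step 2 is strict.

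## 7. Conclusion

When a valid combination is read as a cover, the theorem of Batten and Beliakov has a direct proof. One removes a row that is not a basis vector. Among the other vectors left uncovered, one inserts a vector that is largest in the vacant coordinate. The argument uses only comparisons within a coordinate and the presence of the basis vectors, and it applies without change when coordinates are tied.
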